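\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\cl}{Cl}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\npar}{\operatorname{par}}
\newcommand{\id}{\mathrm{id}}

\title{Unitary canonical forms over finite-dimensional real $*$-algebras, and a classification of the tame ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

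\begin{abstract}
We determine the finite-dimensional real $*$-algebras $A$ over which unitary similarity of self-adjoint matrices is tame, meaning that the number of parameters grows at most linearly with the size of the matrix. Let $J$ be the radical of $A$, and let $e$ be an idempotent lifting the part of $A/J$ on which the involution is indefinite. The problem is tame exactly when $A$ is serial and $eJe=0$, and we then give a canonical form and prove its uniqueness. In every other case the problem contains the classification of arbitrary real square matrices under orthogonal similarity. Blocks of bounded size suffice exactly when $A$ is serial and $e=0$. Size $2$ is then enough, and we identify the algebras for which size $1$ is. In particular, a Clifford algebra $\cl_{p,q,r}(\RR)$ with an arbitrary involution is tame if and only if $r=0$, or $r=1$ and its semisimple quotient has a definite factor. This extends Gutin's spectral theorems, which cover three families of Clifford $*$-algebras with $r\le1$.
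\end{abstract}

\section{Introduction}

In this paper, we decide for every finite-dimensional real $*$-algebra whether it has a spectral theorem, and we give the theorem when it does. Our starting point is the work of Gutin \cite{gutin-clifford}. He proved spectral theorems for $\cl_{p,q,0}(\RR)$ with one involution and for $\cl_{p,q,1}(\RR)$ with two, and observed that they contain the singular value, Takagi and skew-Takagi decompositions.

Write $J$ for the radical of a $*$-algebra $A$, and $e$ for an idempotent lifting the indefinite part of $A/J$. There are three possibilities:
\begin{itemize}
\item $A$ is serial and $e=0$. Every self-adjoint matrix is then unitarily similar to a direct sum of blocks of size at most $2$.
\item $A$ is serial, $e\ne0$ and $eJe=0$. Blocks of unbounded size are needed, as in the Jordan form, but they can be listed.
\item $A$ is not serial, or $eJe\neq0$. The problem then contains that of classifying all real square matrices under orthogonal similarity.
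\end{itemize}

A small example shows where the boundary lies. Take the upper triangular real $3\times3$ matrices, with reflection in the antidiagonal as the involution. This algebra is serial. In terms of matrix units, $e=E_{11}+E_{33}$ and $eJe=\RR E_{13}$, so it falls under the third case. Its quotient by $\RR E_{13}=J^2$ falls under the second. So the answer cannot be read off from $A/J^2$.

The classification was proposed in \cite[Section 5]{gutin-conjecture}, a note which also tabulates examples of small dimension. That note allows the entries of the matrices to be restricted to an ideal; we treat unrestricted entries. Gutin's thesis \cite{gutin-thesis} describes real $*$-algebras by quivers, catalogues classical problems encoded by matrices of degree one, and proves spectral theorems over formal power series. It singles out oriented cycles and paths in connection with Householder reduction, and notes that two loops force a quadratic number of parameters. The abstract uniqueness of a decomposition into indecomposable blocks is also known, from Hermitian Krull--Schmidt theory \cite{qss}, \cite[Theorem 2.23]{gutin-thesis}. That theory does not say what the blocks are.

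The closest classifications we know are those for unitary representations of quivers \cite{serg-unitary} and for systems of subspaces of a unitary space \cite{bfksy}, where all the inner products are definite. To our knowledge, the criterion for a general $*$-algebra is new, as are the canonical forms of Section \ref{sec:bordered}. We credit the known ingredients where they are used.

\subsection{Preliminary definitions}

Throughout, $A$ is a finite-dimensional associative unital real algebra with an $\RR$-linear involution $*$. The involution acts on matrices by $(H^*)_{ij}=(H_{ji})^*$. Matrices $H$ and $UHU^*$ with $U^*=U^{-1}$ are \emph{unitarily similar}. A \emph{projection} is a self-adjoint idempotent. The letter $D$ denotes $\RR$, $\CC$ or $\HH$, with its usual conjugation $z\mapsto\bar z$. Modules are finitely generated.

By Taft's theorem \cite{taft}, $A=S\oplus J$ for some $*$-stable semisimple subalgebra $S$, which we fix. It is a product of $*$-simple factors, each of which is simple or consists of two simple algebras exchanged by $*$. A $*$-simple factor is \emph{definite} if $\sum x_i^*x_i=0$ forces every $x_i$ to vanish, and \emph{indefinite} otherwise. The definite ones are the algebras $M_k(D)$ with the conjugate-transpose.

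We let $e$ be the sum of the identity elements of the indefinite factors. Idempotents that agree modulo $J$ are conjugate, so the condition $eJe=0$ can be tested on any idempotent lift of $e+J$.

The algebra $A$ is \emph{serial} (or a Nakayama algebra) if $uJ/uJ^2$ and $Ju/J^2u$ are simple or zero for each primitive idempotent $u$. Equivalently, each indecomposable projective left or right module has only one composition series.

\section{What it means to have a spectral theorem, and the classification}

\begin{definition}
Let $\npar_A(n)$ be the least dimension of a semialgebraic set of self-adjoint $n\times n$ matrices over $A$ that meets every unitary similarity class of such matrices. We call $A$ \emph{tame} if $\npar_A(n)=O(n)$.
\end{definition}

\begin{definition}
We call $A$ \emph{wild} if there are $k\geq1$ and $C_0=C_0^*,\,C_1\in M_k(A)$ with the following property. For $X\in M_n(\RR)$ put
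\begin{equation}\label{eq:pencil}
H(X)=C_0\otimes I_n+C_1\otimes X+C_1^*\otimes X^T .
\end{equation}
Then, for every $n$, the matrices $H(X)$ and $H(X')$ are unitarily similar if and only if $X$ and $X'$ are orthogonally similar.
\end{definition}

This is a real version of unitary wildness \cite{serg-unitary}. The ``if'' part of the property always holds.

\begin{lemma}\label{lem:exclusive}
If $A$ is wild, then $\npar_A(m)\ge n(n+1)/2$ whenever $m\geq kn$. In particular, $A$ is not tame.
\end{lemma}
\begin{proof}
Let $X$ range over the unit ball of $M_n(\RR)$, and choose a real $c$ so large that every $H(X)-cI$ is invertible. A matrix intertwining $H(X)\oplus cI_{m-kn}$ with $H(X')\oplus cI_{m-kn}$ is then block-diagonal. Let $T$ be a semialgebraic set meeting every class in size $m$. Consider the pairs $(X,H)$ with $H\in T$ unitarily similar to $H(X)\oplus cI$. They form a semialgebraic set of dimension at least $n^2$. Each fibre over $T$ lies in one orbit of $O(n)$, so $\dim T\ge n^2-n(n-1)/2$.
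\end{proof}

Our main results follow. The Rellich and bordered $*$-algebras are defined in the next section.

\begin{theorem}\label{thm:main}
For a finite-dimensional real $*$-algebra $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] $A$ is tame.
\item[(b)] $A$ is not wild.
\item[(c)] $A$ is serial and $eJe=0$.
\item[(d)] $A$ is a product of $*$-simple, Rellich and bordered $*$-algebras.
\end{enumerate}
Canonical forms for the three kinds of factor are given by Proposition \ref{prop:simple}, Theorem \ref{thm:rellich} and Theorem \ref{thm:bordered}.
\end{theorem}

\begin{theorem}\label{thm:bounded}
For a finite-dimensional real $*$-algebra $A$, the following are equivalent:
\begin{enumerate}
\item[(a)] There is a $b$ such that every self-adjoint matrix over $A$ is unitarily similar to a direct sum of blocks of size at most $b$.
\item[(b)] This holds with $b=2$.
\item[(c)] $A$ is serial and $e=0$.
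\end{enumerate}
It holds with $b=1$ if and only if (c) holds and $A$ has no direct factor $M_k(\Lambda)$ with $k$ odd and $\Lambda$ one of
\[
\RR[t]/(t^\ell),\qquad \CC[t;\mathrm{conj}]/(t^\ell)\qquad(\ell\ge2).
\]
In both algebras $t^*=-t$, and in the second $ti=-it$ and $i^*=-i$.
\end{theorem}

\section{Introducing three families of $*$-algebras corresponding to ten classic decompositions}

\subsection{The ten types}

A \emph{type} is one of the triples $(K,\sigma,\epsilon)$ in the table below, where $\sigma$ is an automorphism of $K$. Triples of this kind are used in \cite[Section 5]{gutin-clifford} to adjoin an element of square zero. Each type comes with a matrix $\omega$ of size $1$ or $2$. We write $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

\begin{center}
\begin{tabular}{cccccl}
Type & $K$ & $\sigma$ & $\epsilon$ & $\omega$ & Decomposition\\ \hline
1--3 & $D$ & $\id$ & $+1$ & $1$ & Hermitian spectral theorem\\
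4--6 & $D\times D$ & swap & $+1$ & $1$ & singular value decomposition\\
7 & $\CC$ & conj & $+1$ & $1$ & Takagi\\
8 & $\HH$ & $\id$ & $-1$ & $i$ & quaternion skew-Hermitian\\
9 & $\RR$ & $\id$ & $-1$ & $\Omega$ & real skew-symmetric\\
10 & $\CC$ & conj & $-1$ & $\Omega$ & skew-Takagi
\end{tabular}
\end{center}

Conjugation on $D\times D$ is componentwise. A \emph{Euclidean} $K$-module is a right module with a positive definite inner product. It is isometric to $pK^k$ for some diagonal projection $p\in M_k(K)$.

Put $\tau(z)=\sigma(\bar z)$. A \emph{form} on a right $K$-module is a biadditive $K$-valued map with $b(vz,wz')=\tau(z)b(v,w)z'$. Its adjoint is $b^*(v,w)=\epsilon\,\tau(b(w,v))$, and it is \emph{self-adjoint} if $b^*=b$. A \emph{nondegenerate module} is a module with a nondegenerate self-adjoint form; such a module is free. A real number $\mu$ is \emph{admissible} if $\mu\neq0$ in types 1--3, and if $\mu>0$ in types 4--10.

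The decompositions in the table \cite{horn-johnson,rodman} can now be stated together.

\begin{proposition}\label{prop:ten}
Let $b$ be a self-adjoint form on a Euclidean module $E$. Then $E$ splits, orthogonally for both $b$ and the inner product, into simple modules on which $b=0$ and free modules on which $b$ has matrix $\mu\omega$ in an orthonormal basis, with $\mu$ admissible. The list of summands is unique up to order and isometry.
\end{proposition}

\subsection{The $*$-simple algebras}

Every $*$-simple real algebra is $\End_K(V)$ with the adjoint involution, for a nondegenerate module $V$ of one of the ten types \cite[Chapter 8]{scharlau}. Matrices over it are operators on $V^n$, and their classification is classical \cite{dpwz,serg-forms}.

For a nondegenerate module $(W,b_W)$, let $W[k]=W\otimes_\RR\RR[x]/(x^k)$. We give it the form for which $b(wx^i,w'x^j)$ is $b_W(w,w')$ if $i+j=k-1$, and is $0$ otherwise.

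\begin{proposition}\label{prop:simple}
A self-adjoint operator on a nondegenerate module is an orthogonal sum of indecomposable ones, unique up to order and isometry. In each dimension, these have normal forms in finitely many families, each depending affinely on the real and imaginary parts of one eigenvalue. A nilpotent self-adjoint operator is isometric to multiplication by $x$ on an orthogonal sum $\bigoplus_{k\geq1}V_k[k]$.
\end{proposition}

\subsection{The ``Rellich $*$-algebras''}

Given a type, let $R=K[t;\sigma]$. Thus $tz=\sigma(z)t$ for $z\in K$, and we set $z^*=\bar z$ and $t^*=\epsilon t$. Put
\[
s=t^*t,\qquad \gamma=t\omega .
\]
Then $s$ is central, $\gamma^*=\gamma$ and $\gamma^2=sI$. For $\ell\ge2$, let $\Lambda$ be either
\begin{equation}\label{eq:Lambda}
R/(t^\ell),\qquad\text{or}\qquad R/\big((0,1)t^\ell\big)\quad\text{with $K=D\times D$ and $\ell$ even.}
\end{equation}
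In the second case $t^{\ell+1}=0$ in $\Lambda$, while $(1,0)t^\ell\ne0$.

\begin{definition}
A \emph{Rellich $*$-algebra} is an algebra $\End_\Lambda(E\otimes_K\Lambda)=pM_k(\Lambda)p$, where $E=pK^k$ is a faithful Euclidean module.
\end{definition}

Passing to $n\times n$ matrices replaces $E$ by $E^n$.

\subsection{The ``bordered $*$-algebras''}

Given a type, let $(V,b)$ be a nonzero nondegenerate module with $\End_K(V)$ indefinite, and let $E$ be a nonzero Euclidean module. Put
\[
S=\End_K(V)\times\End_K(E),\qquad \mathcal X=\Hom_K(E,V).
\]
Then $\mathcal X$ is an $S$-bimodule. Let $\mathcal X^*$ be a copy of $\mathcal X$ with the bimodule structure given by $(aXc)^*=c^*X^*a^*$.

Let $\mathcal B(V,E)$ be the tensor algebra of $\mathcal X\oplus\mathcal X^*$ over $S$, modulo the relation $\mathcal X\mathcal X^*=0$. Then
\[
\mathcal B(V,E)=S\oplus\mathcal X\oplus\mathcal X^*\oplus\mathcal Z,\qquad \mathcal Z=\mathcal X^*\otimes_S\mathcal X .
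\]
We identify $\mathcal Z$ with the space of all forms on $E$ by $X_1^*X_2=b(X_1\,\cdot\,,X_2\,\cdot\,)$. To see that this is bijective, let $E^\vee$ be the $\tau$-dual of $E$. The form $b$ identifies $\mathcal X^*$ with $\Hom_K(V,E^\vee)$. Since $V$ is free and nonzero, composition identifies the tensor product with $\Hom_K(E,E^\vee)$.

\begin{definition}
The \emph{bordered $*$-algebras} are the algebras $\mathcal B(V,E)$ and $\mathcal B(V,E)/\mathcal Z$.
\end{definition}

Passing to $n\times n$ matrices replaces $(V,E)$ by $(V^n,E^n)$.

\section{The edges of a $*$-algebra, and the resulting list of algebras}\label{sec:edges}

In this section we assume $eJe=0$, and put $M=J/J^2$. A description of general real $*$-algebras by quivers is given in \cite[Chapter 5]{gutin-thesis}. We derive the little that we need directly.

All $S$-bimodules are semisimple. A bimodule projection or section $\rho$ between $*$-stable bimodules can be made to commute with $*$, by replacing it with $\frac12(\rho(x)+\rho(x^*)^*)$. So we may regard $M$ as a $*$-stable sub-bimodule of $J$, and then $S$ and $M$ generate $A$. We may also fix a decomposition of $M$ into minimal nonzero $*$-stable sub-bimodules, which we call \emph{edges}.

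Index the simple factors $S_v$ of $S$ by \emph{vertices} $v$. Call $v$ definite if $S_v$ is a definite factor, and indefinite otherwise. Choose a primitive idempotent $u_v\in S_v$, self-adjoint if $v$ is definite, and put $D_v=u_vSu_v$.

An edge has the form $B+B^*$, where $B=S_iBS_j$ is a simple bimodule. Since $eMe=0$, we can and do choose $B$ so that $j$ is definite. We call $i$ the \emph{left end} and $j$ the \emph{right end} of the edge. If $S_i^*\ne S_i$, then the vertex of $S_i^*$ does not count as an end. An edge with $i=j$ is a \emph{loop}.

We use two facts about edges.
\begin{itemize}
\item The simple $D_i$--$D_j$ bimodule $u_iBu_j$ can be identified with the larger of $D_i$ and $D_j$, the other acting through an embedding. This follows from $\CC\otimes\CC\cong\CC\times\CC$, $\CC\otimes\HH\cong M_2(\CC)$ and $\HH\otimes\HH\cong M_4(\RR)$. Embeddings of real division algebras preserve conjugation.
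\item A loop at $j$ equals $SmS$ for some $m\in u_jMu_j$ with $m^*=\epsilon m$ and $mz=\sigma(z)m$ for all $z\in D_j$, where $(D_j,\sigma,\epsilon)$ is a type. Indeed, for $\sigma=\id$ or for conjugation on $\CC$, the solutions of $mz=\sigma(z)m$ in the $u_j$-corner of the loop form a nonzero $*$-stable real space. Choose an eigenvector of $*$ in it, and multiply by $i$ if the triple is $(\CC,\id,-1)$. Minimality shows that the loop is $SmS$. In particular, $B=B^*$ for a loop.
\end{itemize}

\begin{lemma}\label{lem:serial}
Suppose $eJe=0$. Then $A$ is serial if and only if no two edges share an end, and $D_i\cong D_j$ for the ends $i,j$ of each edge.
\end{lemma}
\begin{proof}
Because of the involution, $A$ is serial if and only if each right module $u_vM$ has length at most $1$. An edge contributes to $u_vM$ exactly when $v$ is one of its ends. A loop contributes length $1$. Any other edge contributes $\dim_{D_j}u_iBu_j$ at $i$ and $\dim_{D_i}u_iBu_j$ at $j$. These numbers are both $1$ exactly when $D_i\cong D_j$.
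\end{proof}

\begin{proposition}\label{prop:structure}
If $A$ is serial and $eJe=0$, then $A$ is a product of $*$-simple, Rellich and bordered $*$-algebras.
\end{proposition}
\begin{proof}
Join two $*$-simple factors of $S$ when they contain the ends of an edge. Each connected component gives a projection commuting with $S$ and $M$, and hence a direct factor of $A$. So assume that there is one component. If it has no edges, then $A$ is $*$-simple. Otherwise Lemma \ref{lem:serial} leaves two cases.

\textbf{All vertices are definite.} There is exactly one edge. If it is a loop, put $u=u_j$, $K=D_j$ and $t=m$. If not, choose $0\ne m\in u_iBu_j$ and identify $D_i$ with $D_j$ so that $zm=mz$. Then put $u=u_i+u_j$, $K=D_i\times D_j$ and $t=m+m^*$.

In both cases $K$ and $t$ generate $uAu$ and satisfy the relations of a type. So $uAu=R/\mathfrak a$, where $\mathfrak a\subseteq(t^2)$ is a $*$-ideal containing a power of $t$. The matrix units of $S$ identify $A$ with $pM_k(uAu)p$, where $pK^k$ is faithful.

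It remains to find $\mathfrak a$. Let $f$ be a primitive idempotent of $K$. Every nonzero element of $fR$ is some $ft^r$ times a polynomial with invertible constant term. Hence $f\mathfrak a=ft^{\ell_f}R$ for some $\ell_f$. This settles the case $K=D$. For $K=D\times D$, order the factors so that the smaller exponent $\ell$ belongs to $(0,1)$. Then $(1,0)t^{\ell+1}=t(0,1)t^\ell\in\mathfrak a$. If $\ell$ is odd, then also $(1,0)t^\ell=((0,1)t^\ell)^*\in\mathfrak a$. So $R/\mathfrak a$ is as in \eqref{eq:Lambda}.

\textbf{Some vertex is indefinite.} Every edge has a definite end, and a definite vertex is an end of only one edge. So there is just one indefinite $*$-simple factor, say $\End_K(V)$. Each of its simple factors is an end of at most one edge. These edges lead to distinct definite factors with the same division algebra, and there are no other edges.

Use the edges to identify those division algebras with the corresponding factors of $K$. This gives $(1-e)S=\End_K(E)$ and $eM(1-e)=\Hom_K(E,V)=\mathcal X$, for a Euclidean module $E$. In $A$ we have $\mathcal X\mathcal X^*\subseteq eJe=0$. Hence there is a surjective $*$-homomorphism $\mathcal B(V,E)\to A$. It induces an isomorphism $\mathcal B(V,E)/\mathcal Z\to A/J^2$, so its kernel lies in $\mathcal Z$. As a bimodule, $\mathcal Z$ is zero, simple, or a sum of two non-isomorphic simple bimodules exchanged by $*$. The kernel is therefore $0$ or $\mathcal Z$.
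\end{proof}

\section{Proving the spectral theorem for the Rellich $*$-algebras}

The existence statement below is a formal version of Rellich's perturbation theorem \cite{rellich}, and we prove it by the usual removal of terms degree by degree. Closely related results are in \cite{parusinski-rond,malvetti} and \cite[Sections 4.8--4.9]{gutin-thesis}. We include a proof because we need all ten types, both kinds of truncation, and uniqueness.

Fix a Euclidean module $E=pK^k$, and let $P=pM_k(K[[t;\sigma]])p$. Write $P_r$ for its part of degree $r$, so that $P_{r+2}=sP_r$. Self-adjoint elements of $P_0$ are diagonalisable with real eigenvalues. Self-adjoint elements of $P_1$ are the matrices $tG$, where $G$ is the matrix of a self-adjoint form on $E$. By Proposition \ref{prop:ten}, they are orthogonal sums of zero blocks and blocks $\mu\gamma$.

\begin{lemma}\label{lem:commute}
Let $C$ be $P$, or the centraliser in $P$ of a self-adjoint element of $P_1$. Let $H\in C$ be self-adjoint, with lowest nonzero term $h$. Then $H$ is conjugate, by a unitary element of $C$, to an element commuting with $h$.
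\end{lemma}
\begin{proof}
We have $C_{r+2}=sC_r$. Setting $s=1$ in $\bigoplus_r C_r$ gives a $\mathbb Z/2$-graded algebra $C_0\oplus C_1$. By the preceding paragraph, the image of $h$ in it is annihilated by a polynomial with distinct real roots. So $[h,\cdot\,]$ is diagonalisable there, and its kernel and image are complementary. If $h$ has degree $r$, it follows that
\[
C_{r+a}=[h,C_a]\oplus\{c\in C_{r+a}:[h,c]=0\}\qquad(a\geq1).
\]
Write the term of $H$ of degree $r+a$ as $[h,y]+c$ accordingly. It is self-adjoint, so we can take $y^*=-y$. Replacing $H$ by $\exp(y)H\exp(-y)$ changes this term to $c$ and leaves the lower terms alone. Do this for $a=1,2,\dots$. The product of the unitary elements converges $t$-adically.
\end{proof}

\begin{theorem}\label{thm:rellich}
Every self-adjoint matrix over a Rellich $*$-algebra is unitarily similar to an orthogonal sum of operators of the following kinds:
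\begin{enumerate}
\item $f\psi(s)$ acting on $f\Lambda$, where $f$ is a primitive idempotent of $K$ and $\psi$ is a real polynomial;
\item $\phi(\gamma)$ acting on $\Lambda$ (types 1--8) or $\Lambda^2$ (types 9 and 10), where $\phi$ is a real polynomial of degree less than $\ell$ that is not an even function.
\end{enumerate}
The elements $f\psi(s)\in\Lambda$ and the polynomials $\phi$ are unique up to order, except that in types 4--10 any $\phi(x)$ may be replaced by $\phi(-x)$.
\end{theorem}
\begin{proof}
\textbf{Existence.} Replace $E$ by $E^n$ and lift the matrix to a self-adjoint $H\in P$. By induction on $\dim_\RR E$, we may assume that no unitary conjugate of $H$ splits along an orthogonal decomposition of $E$. Then a self-adjoint element of $P_0$ that commutes with a unitary conjugate of $H$ must be a real scalar.

If $H\in\RR[[s]]$, then $E$ is simple and we have the first kind. Otherwise, subtract a real polynomial in $s$ so that the lowest term $h$ is not in $\RR[s]$. By Lemma \ref{lem:commute}, we may assume that $H$ commutes with $h$. The degree of $h$ must then be odd, and $h^2$ must lie in $\RR[s]$. So $h$ is a real multiple of $s^r\Gamma$, where $\Gamma$ is an orthogonal sum of blocks $\pm\gamma$.

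Now $H$ lies in the centraliser $C$ of $\Gamma$. Since $\Gamma^2=s$, we have $C=C_0[[\Gamma]]$. Suppose $H\notin\RR[[\Gamma]]$. Subtracting a real polynomial in $\Gamma$ leaves a lowest term $c\Gamma^a$, with $c\in C_0$ self-adjoint and not a real scalar. By Lemma \ref{lem:commute}, a unitary conjugate of $H$ in $C$ commutes with $c\Gamma^a$, and hence with $c$. This is a contradiction. So $H\in\RR[[\Gamma]]$, and $\Gamma$ has only one block.

Pass to $\Lambda$. If $t^\ell=0$, we obtain $\phi(\gamma)$ with $\deg\phi<\ell$. In the second case of \eqref{eq:Lambda}, we obtain $\phi(t)+ct^\ell$ with $\deg\phi<\ell$ and $c$ real. If $\phi$ is even, either operator splits into blocks of the first kind. If not, we remove $ct^\ell$ as follows. Let $\beta x^r$ be the lowest odd term of $\phi$. For real $\eta$, the element $y=\eta(1,-1)t^{\ell-r}$ is skew-adjoint, and conjugation by $\exp(y)$ adds $2\eta\beta t^\ell$. Take $\eta=-c/(2\beta)$.

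\textbf{Uniqueness.} Suppose $g\,\phi(\gamma)=\phi_1(\gamma)\,g$ for two blocks of the second kind, and reduce modulo $t^\ell$. Conjugation by $\gamma$ is a graded automorphism of the matrix algebra over $R$ whose square is the identity. It descends to the quotient. Let $g=g_++g_-$ be the splitting into its eigenspaces. Then
\[
g_\pm\big(\phi(\gamma)-\phi_1(\pm\gamma)\big)=0 .
\]
If $g_\pm$ has a nonzero constant term, comparison of lowest terms gives $\phi(x)=\phi_1(\pm x)$. This applies to at least one sign when $g$ is invertible.

In types 1--3, $\gamma$ is central and $g_-=0$. In the other types the minus sign does occur, because some constant unitary matrix anticommutes with $\gamma$. We can take $(1,-1)$ in types 4--6, $i$ in types 7 and 10, $j$ in type 8, and $\diag(1,-1)$ in type 9.

Now take $\phi_1=\phi$. Since $\phi$ is not even, the constant term of $g$ commutes with $\gamma$. The constants with this property form a division algebra: it is $D$ in types 1--6, and $\RR,\CC,\CC,\HH$ in types 7--10 respectively. So every endomorphism of the block is invertible or nilpotent, and the block is an indecomposable $\Lambda[x]$-module.

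A block of the first kind is indecomposable because $f\Lambda$ is. It is central in $\End_\Lambda(f\Lambda)$, so it is similar only to itself. The ordinary Krull--Schmidt theorem for $\Lambda[x]$-modules of finite length completes the proof.
\end{proof}

\begin{corollary}\label{cor:blocks}
Over a Rellich $*$-algebra every self-adjoint matrix is unitarily diagonalisable, unless the type is 9 or 10 and $\dim_KE$ is odd. In that case, every self-adjoint matrix is unitarily similar to a direct sum of $2\times2$ blocks and at most one $1\times1$ block, and some self-adjoint $2\times2$ matrix is not unitarily diagonalisable.
\end{corollary}
\begin{proof}
To diagonalise an $n\times n$ matrix, we must group the summands of $E^n$ given by the theorem into $n$ copies of $E$. This is immediate in types 1--3, 7 and 8.

In types 4--6, write $E=D^{k_1}\times D^{k_2}$. There are at most $n\min(k_1,k_2)$ summands of the second kind. Put at most $\min(k_1,k_2)$ of them in each group, and fill the groups with summands of the first kind.

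In types 9 and 10, let $k=\dim_KE$. Pair off the summands of dimension $1$, leaving at most one. If $k$ is even, we can form groups of dimension $k$. If $k$ is odd, we can form groups of dimension $2k$, with one group of dimension $k$ left over when $n$ is odd. For odd $k$, the sum of $k$ copies of $\gamma$ is a $2\times2$ matrix over the algebra. By uniqueness, it has no summand of dimension $k$.
\end{proof}

\section{Proving the spectral theorem for the bordered $*$-algebras}\label{sec:bordered}

A self-adjoint element of $\mathcal B(V,E)$ has the form
\[
H=N+Y+X+X^*+Z .
\]
Here $N$ and $Y$ are self-adjoint operators on $V$ and $E$, the map $X:E\to V$ is linear, and $Z$ is a self-adjoint form on $E$. We regard $H$ as a quadruple $(N,Y,X,Z)$ on the pair $(V,E)$. Quadruples have obvious orthogonal sums, in which we allow a summand to have $V=0$ or $E=0$. Over $\mathcal B(V,E)/\mathcal Z$, the component $Z$ is to be ignored throughout.

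\begin{theorem}\label{thm:bordered}
Every self-adjoint matrix over a bordered $*$-algebra is unitarily similar to the orthogonal sum of a quadruple with $E=0$, to which Proposition \ref{prop:simple} applies, and blocks of the following kinds. In each block $Y=\lambda$ is a real scalar, $\mu$ is admissible and $k\geq1$.
\begin{enumerate}
\item $V=0$, $E$ is simple and $Z=0$.
\item $V=0$ and $Z=\mu\omega$. This kind is absent over $\mathcal B(V,E)/\mathcal Z$.
\item $V=W[k]$, $N=\lambda+x$ and $Z=0$, and $X$ is the inclusion $E\subseteq W\subseteq W[k]$. Here $W=E$, with the form $\mu\omega$.
\item As in 3, except that $E$ is simple and $W$ is the hyperbolic module $E\oplus E^\vee$.
\end{enumerate}
The blocks are unique up to order, and the summand with $E=0$ is unique up to isometry.
\end{theorem}
\begin{proof}
Replacing $(V,E)$ by $(V^n,E^n)$, we may consider a single element $H$. Every unitary element is the product of an isometry of $(V,E)$ and a unitary element of $1+J$. The latter has the form $\exp(y)$, where $y=L-L^*+Q$ with $L\in\mathcal X$ and $Q=-Q^*\in\mathcal Z$.

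\textbf{Step 1: reduction to one eigenvalue.} Let $p_\alpha$ be the primary idempotents of $H$ over $\RR$. They are real polynomials in $H$, so they are projections. Let $q_\alpha$ be their components in $S$, and put $w=\sum q_\alpha p_\alpha\in1+J$. Then $wp_\alpha=q_\alpha w$, and the unitary element $w(w^*w)^{-1/2}$ satisfies the same equations. So we may assume that $H$ splits along the primary decomposition of $N+Y$.

A unitary similarity between two such split elements respects their primary idempotents. We can therefore treat each component separately, for uniqueness as well as existence. A component with non-real eigenvalues has $E=0$. In any other component we subtract the eigenvalue $\lambda$, so that $Y=0$ and $N$ is nilpotent.

Since $J^3=0$, we have $\exp(-y)H\exp(y)=H+[H,y]+\frac12[[H,y],y]$. Using $\mathcal X\mathcal X^*=0$, we find that this conjugation fixes $N$ and acts by
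\begin{equation}\label{eq:move}
X\mapsto X+NL,\qquad Z\mapsto Z+X^*L+L^*X+L^*NL .
\end{equation}

\textbf{Step 2: the invariants.} For $k\geq0$ put $F_k=\ker N^k+NV$. For $k\ge1$ put $V_k=F_k/F_{k-1}$, and give it the form $b(v,N^{k-1}v')$, computed on representatives in $\ker N^k$. These are the nondegenerate modules $V_k$ of Proposition \ref{prop:simple}.

Let $E_0=X^{-1}(F_0)$, and let $E_k$ be the orthogonal complement of $X^{-1}(F_{k-1})$ in $X^{-1}(F_k)$. Then $E$ is the orthogonal sum of the $E_k$, and $X$ induces injections
\[
X_k:E_k\to V_k\qquad(k\geq1).
\]
On $E_0$ define a self-adjoint form by
\[
Z_0(a,a')=Z(a,a')-b(v,Nv'),\qquad\text{where } Nv=Xa,\ Nv'=Xa' .
\]
This does not depend on the choice of $v$ and $v'$, because $b(v,Nv')=b(Nv,v')$.

The change \eqref{eq:move} fixes $X$ modulo $NV$, so it fixes every $E_k$ and $X_k$. It replaces $v$ and $v'$ by $v+La$ and $v'+La'$, and expanding shows that it fixes $Z_0$. So $(E_0,Z_0)$ and the maps $X_k:E_k\to V_k$, up to isometry, are invariants of $H$.

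\textbf{Step 3: normalising $X$.} Identify $V$ with $\bigoplus V_k[k]$, so that $V/NV=\bigoplus V_k$. Modulo $NV$, the map $X$ kills $E_0$ and sends $E_k$ into $\bigoplus_{j\le k}V_j$, with component $X_k$ in $V_k$. Each $X_k$ has a left inverse. Hence the induced map is $g\circ\bigoplus X_k$, for some block upper unitriangular automorphism $g$ of $\bigoplus V_k$.

We claim that every such $g$ is induced by an isometry of $V$ commuting with $N$. It is enough to treat $g=1+c$, with $c:V_k\to V_j$ and $j<k$. Extend $c$ to the map $\hat c:V_k[k]\to V_j[j]$ given by $vx^i\mapsto c(v)x^i$. Both $\hat c$ and its adjoint commute with $N$. The image of the adjoint lies in $V_k[k]$ and is killed by $N^j$, so it lies in $NV$. Thus $\exp(\hat c-\hat c^*)$ is an isometry which commutes with $N$ and induces $1+c$.

We may therefore assume $g=1$. A change \eqref{eq:move} now removes the components of $X$ in $NV$. After this, $X=0$ on $E_0$ and $X=X_k$ on $E_k$.

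\textbf{Step 4: normalising $Z$.} Use \eqref{eq:move} with $NL=0$, which fixes $X$. The form $b$ pairs $V/NV$ perfectly with $\ker N$, and $X$ embeds $E/E_0$ in $V/NV$. So $X^*L$ ranges over all forms on $E$ that vanish on $E_0\times E$. Consequently $X^*L+L^*X$ ranges over all self-adjoint forms that vanish on $E_0\times E_0$. We may thus assume $Z=Z_0\oplus0$.

\textbf{Step 5: splitting into blocks.} Proposition \ref{prop:ten}, applied to $Z_0$, gives the blocks of kinds 1 and 2. For $k\geq1$, apply it to the form on $E_k$ pulled back from $V_k$. The summands $\mu\omega$ have nondegenerate images, which split off $V_k$ and give blocks of kind 3. The remaining simple summands embed as a totally isotropic submodule of the orthogonal complement. Choosing a dual totally isotropic submodule places them in mutually orthogonal hyperbolic modules, which give blocks of kind 4. What is left of $V_k$ contributes to the summand with $E=0$.

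Conversely, take any sum of blocks as in the theorem. By Proposition \ref{prop:ten}, the invariant $Z_0$ determines the blocks of kinds 1 and 2, and the pulled-back forms determine those of kinds 3 and 4. The rest of each $V_k$ is then determined by Witt cancellation \cite[Chapter 7]{scharlau}, which for $K=D\times D$ is just a count of ranks. This proves uniqueness.
\end{proof}

\section{Proving that the remaining $*$-algebras are wild}

\subsection{Three preliminary lemmas}

By an \emph{$A$-space} we mean a Hermitian $A$-module isometric to $pA^k$, where $p\in M_k(A)$ is a projection and $A^k$ has its standard form. Orthogonal sums and summands of $A$-spaces are $A$-spaces.

\begin{lemma}\label{lem:forms}
For every invertible real symmetric $d\times d$ matrix $\Phi$, the module $(eA)^d$ with the form $x^*\Phi y$ is an $A$-space.
\end{lemma}
\begin{proof}
Let $S'$ be an indefinite $*$-simple factor. Choose a nonzero column $\xi$ over $S'$ with $\xi^*\xi=0$, and a column $\eta$ with $z=\eta^*\xi\ne0$. For $a,c\in S'$ and $r>0$,
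\[
r^{-1}(\eta a+r\xi c)^*(\eta a+r\xi c)=r^{-1}a^*\eta^*\eta a+a^*zc+(a^*zc)^* .
\]
We have $S'zS'+S'z^*S'=S'$. Letting $r\to\infty$ therefore shows that the convex cone of sums $\sum x_i^*x_i$ is dense in the self-adjoint part of $S'$. A dense convex subset of a finite-dimensional space is the whole space.

It follows that $\zeta^*\zeta=-e$ for some column $\zeta$ over $eS$. Multiplication by $\zeta$ is an isometry from $eA$, with the form $-x^*y$, onto the range of the projection $-\zeta\zeta^*$. Now diagonalise $\Phi$ by a real congruence.
\end{proof}

\begin{lemma}\label{lem:pad}
Let $H(X)$ be as in \eqref{eq:pencil}, but with $C_0$ and $C_1$ operators on an $A$-space. Suppose that every $H(X)$ is nilpotent, and that unitary similarity of $H(X)$ and $H(X')$ implies orthogonal similarity of $X$ and $X'$. Then $A$ is wild.
\end{lemma}
\begin{proof}
Let the space be $pA^k$, and add $I-p$ to $C_0$. High powers of the resulting matrices equal $(I-p)\otimes I_n$. A unitary matrix intertwining two of them commutes with this projection, and so restricts to the original space.
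\end{proof}

\begin{lemma}\label{lem:multiple}
Let $X,X'\in M_n(\RR)$ and $d\ge1$. If the pairs $(X\otimes I_d,X^T\otimes I_d)$ and $(X'\otimes I_d,X'^T\otimes I_d)$ are simultaneously similar, then $X$ and $X'$ are orthogonally similar.
\end{lemma}
\begin{proof}
By the Krull--Schmidt theorem, there is an invertible real $g$ with $gX=X'g$ and $gX^T=X'^Tg$. Then $g^Tg$ commutes with $X$, and $g(g^Tg)^{-1/2}$ is the required orthogonal matrix.
\end{proof}

Both constructions below use the following computation. Suppose that the radical has square zero. Let $N$ and $g_0$ be matrices over the semisimple part, and let $W,W',g_1$ be matrices over the radical. Then $(g_0+g_1)(N+W)=(N+W')(g_0+g_1)$ means
\begin{equation}\label{eq:first}
g_0N=Ng_0,\qquad g_0W-W'g_0=Ng_1-g_1N .
\end{equation}

\subsection{The case $eJe\neq0$}

This case is related to the classification of invariant subspaces of nilpotent operators, where the use of gradings is a standard tool \cite{ringel-schmeier}.

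\begin{proposition}\label{prop:wild1}
If $eJe\ne0$, then $A$ is wild.
\end{proposition}
\begin{proof}
\textbf{The construction.} Take a real vector space with basis $v_{a,i}$, where $a\in\{2,3,4,5\}$ and $-a\le i\le a$. Give $v_{a,i}$ degree $i$, and put $v_{a,i}=0$ for $i>a$. Let $Nv_{a,i}=v_{a,i+1}$, so that $N$ has four Jordan chains. It is self-adjoint for the symmetric form $\Phi$ whose only nonzero values on the basis are $\Phi(v_{a,i},v_{a,-i})=1$.

Let $T_{ab}$ send $v_{b,2}$ to $v_{a,-2}$ and kill the other basis vectors. It has degree $-4$, and its adjoint is $T_{ba}$.

Choose $m\in eJe\setminus(eJe)^2$ with $m^*=\pm m$. For $a<b$ put $W_{ab}=mI_n$, except that $W_{45}=mX$, and put $W_{ba}=W_{ab}^*$. Then
\[
H(X)=N\otimes eI_n+\sum_{a\ne b}T_{ab}\otimes W_{ab}
\]
is a nilpotent self-adjoint operator on an $A$-space, by Lemma \ref{lem:forms}.

\textbf{Extracting equations.} Suppose that $H(X)$ and $H(X')$ are unitarily similar. All the matrices involved are over $eAe$. We reduce them modulo $(eJe)^2$, so that \eqref{eq:first} holds.

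Consider a nonzero real map of degree $d$ from chain $b$ to chain $a$ that commutes with $N$. The image of $v_{b,-b}$ is nonzero, so $d\ge b-a$. That image is killed by $N^{2b+1}$, so $d\geq a-b$. Hence the centraliser of $N$ has no terms of negative degree, and its terms of degree $0$ are scalar on each chain. The part of $g_0$ of degree $0$ is therefore $\diag(h_2,h_3,h_4,h_5)$, with each $h_a\in M_n(eS)$ invertible.

Let $\psi_{ba}$ send $v_{a,i}$ to $v_{b,i+4}$ and kill the other chains. Since $|a-b|\le4$, this is well defined and commutes with $N$. Apply the functional $\operatorname{tr}(\psi_{ba}\,\cdot\,)$ to the first tensor factor in the second equation of \eqref{eq:first}. The right side vanishes. On the left, only the part of $g_0$ of degree $0$ contributes. As $\operatorname{tr}(\psi_{ba}T_{ab})=1$, we obtain
\[
h_aW_{ab}=W'_{ab}h_b\qquad(a\neq b).
\]

\textbf{Recovering $X$.} We have $h_am=mh_b$ whenever $a\ne b$ both lie in $\{2,3,4\}$, or both lie in $\{2,3,5\}$. So all eight matrices $h_am$ and $mh_a$ are equal. With $h=h_2$, the two remaining equations become
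\[
(hX-X'h)m=0,\qquad (hX^T-X'^Th)m=0 .
\]
The entries of $h$ lie in the centraliser $S_m$ of $m$ in $eS$. Put $L=S_mm=mS_m\ne0$. Then $h$ acts bijectively on the real vector space $L^n$, where it intertwines $(X,X^T)$ with $(X',X'^T)$. Lemmas \ref{lem:multiple} and \ref{lem:pad} finish the proof.
\end{proof}

\subsection{The case where $eJe=0$ and $A$ is not serial}

We use the notation of Section \ref{sec:edges}. As in unitary matrix problems \cite{serg-unitary,bfksy}, one part of the data will force a transformation to be block-diagonal, and another part will carry $X$. The additional point here is that Jordan chains of different lengths place a flag at each indefinite vertex.

In this subsection, all blocks have size $2n\times2n$. A \emph{pencil} is a matrix whose blocks have the form $c_0\otimes I_n+c_1\otimes X+c_2\otimes X^T$, with fixed $2\times2$ coefficients. A prime denotes evaluation at $X'$.

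\begin{lemma}\label{lem:problem}
Choose integers $d_v\ge0$. For each vertex $v$ and each definite vertex $j$, let $W_{vj}$ be a pencil over $u_vMu_j$ with $d_v\times d_j$ blocks. Assume that $W_{vj}^*=W_{jv}$ when both vertices are definite. Then there is a nilpotent family \eqref{eq:pencil} on an $A$-space such that unitary similarity of $H(X)$ and $H(X')$ implies
\[
g_vW_{vj}=W'_{vj}g_j\qquad\text{for all }v,j .
\]
Here $g_v$ is a matrix over $D_v$, which is unitary if $v$ is definite and block upper triangular otherwise.
\end{lemma}
\begin{proof}
For definite $v$, take the space $P_v=(u_vA)^{d_v}$, and let $N=0$ on it.

For indefinite $v$, let $N_v$ be a real nilpotent $r\times r$ matrix with Jordan chains of lengths $1,\dots,d_v$. Let $\iota_v:\RR^{d_v}\to\RR^r$ list the generators of the chains in this order. Let $\pi_v$ be its left inverse with $\pi_vN_v=0$. Take
\[
P_v=P_v^+\oplus P_v^-=(u_vA)^r\oplus(u_v^*A)^r
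\]
with the hyperbolic form $x^*y'+y^*x'$, and let $N=N_v\oplus N_v^T$ on it. This is an orthogonal summand of the hyperbolic form on $(eA)^{2r}$, so it is an $A$-space.

Tensor all these spaces with $\RR^{2n}$ and take their orthogonal sum. Let $W$ have components $W_{vj}:P_j\to P_v$ for definite $v$. For indefinite $v$, let it have components $\iota_vW_{vj}:P_j\to P_v^+$, together with their adjoints. Put $H(X)=N+W$.

Reduce a unitary similarity modulo $J^2$ to get \eqref{eq:first}. Since $u_vSu_w=0$ for $v\ne w$, the matrix $g_0$ restricts to a unitary matrix $g_j$ on each definite $P_j$, and it has no components between distinct $P_v^+$. The equations for definite $v$ follow at once.

For indefinite $v$, let $c_v$ be the component of $g_0$ from $P_v^+$ to itself. Take the component $P_j\to P_v^+$ of the second equation of \eqref{eq:first}, and apply $\pi_v$. This gives the required equation with $g_v=\pi_vc_v\iota_v$. Finally, $c_v$ commutes with $N_v$ and so preserves each $\ker N_v^k$. Hence $g_v$ is block upper triangular.
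\end{proof}

Put $\tilde X=X\oplus X$, and define the real block matrices
\[
\Delta=\tfrac15\diag(I,2I,3I,4I),\qquad
F=\begin{pmatrix}I&I\\I&\tilde X\end{pmatrix},\qquad
G=\begin{pmatrix}I&0&I&I\\0&I&I&\tilde X\end{pmatrix}.
\]

\begin{lemma}\label{lem:gadget}
Let $a$ and $h$ be matrices over $D$, with $h$ unitary.
\begin{enumerate}
\item If $a\Delta=\Delta h$, and $a$ is unitary or block upper triangular, then $a=h$ and this matrix is block-diagonal.
\item If $h$ is block-diagonal and $aG=G'h$, then $X$ and $X'$ are orthogonally similar.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, if $a$ is unitary then $h^*\Delta^2h=\Delta^2$. Otherwise $h$ is both unitary and block triangular. In either case $h$ is block-diagonal, so it commutes with $\Delta$ and equals $a$.

For 2, write $h=\diag(h_1,\dots,h_4)$. The first two block columns give $a=\diag(h_1,h_2)$. The other two give $h_1=h_2=h_3=h_4$ and $h_1\tilde X=\tilde X'h_1$. As $h_1$ is unitary, it also intertwines the transposes. Apply Lemma \ref{lem:multiple} to the real vector space $D^{2n}$.
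\end{proof}

\begin{proposition}\label{prop:wild2}
If $eJe=0$ and $A$ is not serial, then $A$ is wild.
\end{proposition}
\begin{proof}
We place pencils on one or two edges, and zero on the others. The edges are independent bimodules, so the equations of Lemma \ref{lem:problem} hold on each edge separately.

On an edge with ends $i\ne j$, we identify $u_iBu_j$ with the larger division algebra. The equation is then $g_iW=W'g_j$ over that algebra, and $W$ can be any pencil. On a loop we use $mW$, with $W$ real and $W^T=\epsilon W$, and the equation is $g_jW=W'\sigma(g_j)$.

By Lemma \ref{lem:pad}, it is enough to deduce that $X$ and $X'$ are orthogonally similar. By Lemma \ref{lem:serial}, one of the following three cases occurs.

\textbf{Case 1: two edges share an end $v$.} Take all $d_w=4$. Place $\Delta$ on the first edge. If that edge is a loop with $\epsilon=-1$, use $\Delta(I_4\otimes\Omega\otimes I_n)$ instead; the extra factor is orthogonal. Part 1 of Lemma \ref{lem:gadget} shows that $g_v$ is block-diagonal and unitary.

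Suppose the second edge is not a loop. If $v$ is its right end, place $\left(\begin{smallmatrix}G\\0\end{smallmatrix}\right)$ on it. This gives $aG=G'g_v$ for some $a$. If $v$ is its left end, place $(G^T\ \ 0)$ on it. This gives $g_vG^T=G'^Ta$ for some $a$, and hence $a^*G'=Gg_v^*$.

If the second edge is a loop, place $\left(\begin{smallmatrix}0&F\\ \epsilon F^T&0\end{smallmatrix}\right)$ on it. Split $g_v$ into halves as $a\oplus c$. Then $aF=F'\sigma(c)$, which says that $aG=G'(a\oplus\sigma(c))$.

In each situation, part 2 of Lemma \ref{lem:gadget} applies.

\textbf{Case 2: an edge has $D_i\subsetneq D_j$.} Choose $\nu\in D_j$ of norm $1$ and orthogonal to $D_i$. Take $d_i=6$ and $d_j=4$, and write
\[
W=\begin{pmatrix}\nu G\\ \Delta\end{pmatrix},\qquad g_i=\begin{pmatrix}a&b\\c&d\end{pmatrix}
\]
with matching partitions. The orthogonal projection $D_j\to D_i$ is a $D_i$-bimodule map.

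If $i$ is indefinite, then $c=0$ and $d$ is block upper triangular. If $i$ is definite, then $g_iWW^*=W'W'^*g_i$. Projecting the entries to $D_i$ gives
\[
g_i(GG^T\oplus\Delta^2)=(G'G'^T\oplus\Delta^2)g_i .
\]
The eigenvalues of $GG^T$ are at least $1$, and those of $\Delta^2$ are less than $1$. So again $c=0$, and now $d$ is unitary.

In both situations $d\Delta=\Delta g_j$. Hence $g_j=d$ is block-diagonal, with entries in $D_i$. The remaining equation is $a\nu G+b\Delta=\nu G'g_j$. Projecting to $D_i$ gives $b=0$. So $(\nu^{-1}a\nu)G=G'g_j$, and Lemma \ref{lem:gadget} applies.

\textbf{Case 3: an edge has $D_j\subsetneq D_i$.} If $i$ is definite, exchanging $B$ with $B^*$ puts us in Case 2. So let $i$ be indefinite. Choose $\nu\in D_i\setminus D_j$ with $\nu^2=-1$, and take $d_i=6$ and $d_j=8$. Put $R_\pm=2^{-1/2}(I_{8n}\ \ {\pm\nu I_{8n}})$, so that $U=\left(\begin{smallmatrix}R_-\\R_+\end{smallmatrix}\right)$ is unitary. With
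\[
W=\begin{pmatrix}GR_-\\R_+\end{pmatrix},\qquad g_i=\begin{pmatrix}a&b\\0&d\end{pmatrix},
\]
the equations are
\[
dR_+=R_+g_j,\qquad aGR_-+bR_+=G'R_-g_j .
\]
The first gives $dd^*=I$. As $d$ is block triangular, it is block-diagonal. Since $1$ and $\nu$ are right linearly independent over $D_j$, the same equation shows that each of the four quarters of $g_j$ is block-diagonal. So $h=R_-g_jR_-^*$ is block-diagonal.

Moreover $R_+g_jR_-^*=0$, so $h$ is a diagonal block of the block triangular unitary matrix $Ug_jU^*$. It is therefore unitary. Multiplying the second equation on the right by $R_-^*$ gives $aG=G'h$, and Lemma \ref{lem:gadget} applies once more.
\end{proof}

\section{Spectral theorems for general $*$-algebras and for $\cl_{p,q,r}(\RR)$ (for every involution)}

We now assemble the results.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:exclusive} shows that (a) implies (b). Propositions \ref{prop:wild1} and \ref{prop:wild2} show that (b) implies (c). Proposition \ref{prop:structure} shows that (c) implies (d).

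Assume (d). A product of tame algebras is tame, so consider one factor. By Proposition \ref{prop:simple} and Theorems \ref{thm:rellich} and \ref{thm:bordered}, a self-adjoint $n\times n$ matrix is unitarily similar to a sum of $O(n)$ blocks. Each block depends on at most $\ell$ real parameters in the Rellich case, and on at most $2$ in the other cases. In a bordered block of kind 3, we can rescale $W$ so that $|\mu|^{1/2}$ multiplies $X$ and the form on $W$ is $\pm\omega$. Then every block lies in an affine family of operators on a fixed space.

For fixed $n$ there are finitely many combinations of these families. For each combination, fix an isometry of its underlying space with the standard one. We obtain finitely many affine spaces of matrices, each of dimension $O(n)$, which together meet every class. So (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
Clearly (b) implies (a). If (a) holds, then $A$ is tame and hence serial. Suppose that $e\ne0$. A nilpotent Jordan block of size $r$ is self-adjoint for the antidiagonal form. By Lemma \ref{lem:forms}, it gives a self-adjoint nilpotent matrix over $A$ of index $r$. But a nilpotent direct sum of blocks of size at most $b$ has index at most $b\dim_\RR A$. Taking $r$ large gives a contradiction, so (c) holds.

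If (c) holds, then Proposition \ref{prop:structure} makes $A$ a product of definite simple algebras and Rellich $*$-algebras. Self-adjoint matrices over the former are unitarily diagonalisable. By Corollary \ref{cor:blocks}, one block pattern works in all the factors at once, namely blocks of size $2$ followed by at most one of size $1$. This proves (b). Diagonalisability holds over a product exactly when it holds over each factor, so the same corollary gives the last assertion.
\end{proof}

In $\cl_{p,q,r}(\RR)$, there are $p$ generators with square $1$, $q$ with square $-1$, and $r$ with square $0$. The last $r$ generate the radical, and the quotient is $\cl_{p,q,0}(\RR)$.

\begin{corollary}
Equip $\cl_{p,q,r}(\RR)$ with any $\RR$-linear involution. It is tame if $r=0$, or if $r=1$ and the induced involution on $\cl_{p,q,0}(\RR)$ has a definite factor. Otherwise it is wild.
\end{corollary}
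\begin{proof}
Let $z\mapsto\hat z$ be the grade automorphism of $\cl_{p,q,0}(\RR)$. Each nilpotent generator $\delta$ satisfies $z\delta=\delta\hat z$. So for a primitive idempotent $u$ of $\cl_{p,q,0}(\RR)$, both $uJ/uJ^2$ and $Ju/J^2u$ have length $r$. The algebra is therefore serial exactly when $r\le1$. By Theorem \ref{thm:main}, only $r=1$ needs discussion.

If there is no definite factor, then $e=1$ and $eJe=J\ne0$. If every factor is definite, then $e=0$. Otherwise $\cl_{p,q,0}(\RR)$ has two simple factors, and we may test the condition on the identity element $e$ of one of them. The grade automorphism exchanges the two factors. Hence $e\delta e=\delta\hat ee=0$, and so $eJe=0$.
\end{proof}

\begin{remark}
Suppose that the involution multiplies each generator by a sign. Each invertible generator $z$ then has $z^*z=\pm1$. If the sign $-1$ occurs, there is no definite factor. So, among these involutions, the only tame ones with $r\geq1$ are the two on $\cl_{p,q,1}(\RR)$ treated in \cite{gutin-clifford}.

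Other involutions give further tame cases. On $\cl_{2,1,1}(\RR)\cong M_2(\cl_{1,0,1}(\RR))$, follow the usual adjoint by conjugation with $\diag(1,j)$, where $j$ is the generator with $j^2=1$. One factor of the semisimple quotient is definite and the other is not, so this is a bordered $*$-algebra.
\end{remark}

\begin{remark}
Every involution of the upper triangular real $2\times2$ matrices exchanges the two factors of the semisimple quotient. Hence $e=1$, and the algebra is wild by Proposition \ref{prop:wild1}. The table in \cite[Section 2.3]{gutin-conjecture} marks its two involutions as tame, even with unrestricted entries. With tameness measured by the number of parameters, those two entries should be changed.
\end{remark}

\end{document}
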